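# Sample Average Uncertainty Can Starve an Arm: Polynomial Regret and an Inflation Threshold for Gaussian Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Average Uncertainty (SAU), proposed by Zhu and Rigotti, explores by perturbing value predictions at a scale computed from each arm's play count and squared residuals. Its sampling version was presented as matching the regret of Thompson Sampling. We show that it does not, and we determine how much the perturbation must be enlarged.

We study ridge regression with $K$ arms, standard Gaussian contexts in dimension $p\ge2$, Gaussian noise and unit-norm parameters, with the perturbation multiplied by a constant $\alpha$. For $K\ge p+2$ and any $\zeta>0$, SAU-Sampling has expected regret at least $N^{1-\alpha^2/((p+1)(p+2))-\zeta}$ for large horizons $N$ on an open set of instances. For $p+2\le K\le e^p$, an upper bound for generic instances matches the deficit in this exponent up to an absolute constant factor. In the same range, the inflation needed for logarithmic regret on all instances with distinct parameters is $\Theta(p)$. No inflation is needed if the parameters are affinely independent, and SAU-UCB has regret $O(\log^2N)$ whenever they are distinct. In Bernoulli bandits with means in $(0,1)$ and a unique best arm, both algorithms have regret $N^{1-o(1)}$, which refutes the logarithmic bound stated for SAU-Sampling.

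## 1 Introduction

Thompson Sampling and optimistic algorithms explore by tracking which directions in parameter space are still uncertain. This is expensive for large models. Zhu and Rigotti [1] proposed to track only one scale per arm, the standard error of an average computed from prediction residuals. The resulting algorithms, SAU-Sampling and SAU-UCB, cost about as much as greedy play and perform well in experiments. The regret analysis in [1] covers only bandits without contexts.

A play count does not record where an arm was played. Suppose that an arm is underestimated, so that its prediction loses at every context. After $i$ plays its perturbation has size $i^{-1/2}$, and in a linear model it then wins only at contexts of about that norm. Each such play increases the count by one but supplies only about $1/i$ units of information. Information therefore grows logarithmically, and its coefficient decides whether the arm recovers soon enough.

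In this paper we bound that coefficient from both sides in the synthetic linear benchmark of [1]. Three findings result.

- **The number of arms matters.** With at most $p+1$ affinely independent arms, SAU-Sampling has logarithmic regret. With $p+2$ arms its regret exponent can be arbitrarily close to $1-1/((p+1)(p+2))$, or larger.
- **Correct calibration is not enough.** Under random sampling, least squares has mean-squared prediction error about $p\sigma^2/n_a$, which suggests inflating the perturbation by $\sqrt p$. The necessary inflation is of order $p$. This order also suffices when $K\le e^p$.
- **The two SAU algorithms differ.** The factor $\sqrt{\log n}$ in SAU-UCB gives it polylogarithmic regret on the instances where SAU-Sampling fails.

All results concern expected regret on a fixed instance as the horizon grows.

## 2 Problem Formulation: Linear Contextual Bandits

Let $p,K\ge2$. In round $n$ the learner observes $x_n\sim\mathcal N(0,I_p)$, plays $a_n\in\{1,\dots,K\}$ and receives
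$$r_n=x_n^\top\theta_{a_n}+\epsilon_n,\qquad \epsilon_n\sim\mathcal N(0,\sigma^2),\quad\sigma>0.$$
All contexts and noises are independent. The expected regret is
$$R_N=\mathbb E\sum_{n\le N}\Big(\max_a x_n^\top\theta_a-x_n^\top\theta_{a_n}\Big).$$

Fix $\lambda>0$. With sums taken over the $n_a$ earlier plays of arm $a$, put
$$V_a=\lambda I+\sum x_mx_m^\top,\qquad \hat\theta_a=V_a^{-1}\sum x_mr_m,\qquad \tau_a^2=\frac{1+\sum e_m^2}{n_a}.$$
Here $e_m$ is the reward in round $m$ minus the prediction made before seeing it. As in Algorithm 1 of [1], each arm is played once, and afterwards $a_n$ maximizes the score
$$x_n^\top\hat\theta_a+s_aZ_{n,a}.$$

- **SAU-Sampling** uses $s_a=\alpha\tau_a/\sqrt{n_a}$ and independent $Z_{n,a}\sim\mathcal N(0,1)$.
- **SAU-UCB** uses $s_a=\alpha\tau_a\sqrt{(\log n)/n_a}$ and $Z_{n,a}=1$.

The *inflation* $\alpha>0$ is a constant. The algorithms of [1] have $\alpha=1$.

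An instance is in *convex position* if every arm is the unique best arm for some context. Distinct unit vectors have this property. An instance is *generic* if
$$\theta_b-\theta_c\notin\operatorname{span}\{\theta_i-\theta_j:i,j\in J\}\quad\text{whenever }|J|\le p,\ b\notin J,\ c\ne b.$$
The benchmark of [1] draws the parameters independently from a positive density on the unit sphere. Its instances almost surely have both properties, and are almost surely affinely independent if $K\le p+1$.

## 3 Regret of SAU-based Exploration

### 3.1 SAU in Multi-Armed Bandits

We begin without contexts. The prediction is then the sample mean, initialized anywhere in $[0,1]$.

**Proposition 1.** *Consider a Bernoulli bandit with all means in $(0,1)$ and a unique best arm. For every $\alpha>0$ there is $C$ such that both SAU algorithms satisfy $R_N\ge N\exp(-C\sqrt{\log N})$ for all large $N$.*

The proof is in Appendix A.

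Proposition 1 contradicts Theorem 1 of [1]. The proof given there must bound the expected reciprocal of a probability conditioned on the history, but it replaces that probability by its average. Theorem 2 of [1] freezes $\tau_a$ and so concerns a different algorithm.

### 3.2 SAU in Linear Contextual Bandits: Lower bounds

Proposition 1 exploits an underestimated noise variance. The failure in the linear model is different, and it occurs even though $\tau_a$ is accurate.

**Proposition 2.** *Consider an instance in convex position, and let $u$ be an interior point of $\operatorname{conv}\{\theta_2,\dots,\theta_K\}$. Let $Y$ be uniform on the polytope*
$$Q_u=\{y:\ y^\top(\theta_b-u)\le1\text{ for all }b\ge2\},$$
*and put $m(u)=\mathbb E\,(Y^\top(\theta_1-u))^2$. Then SAU-Sampling satisfies*
$$\liminf_{N\to\infty}\frac{\log R_N}{\log N}\ \ge\ 1-\alpha^2\,\frac{p+1}{p+2}\,m(u).$$

Taking $Q_u$ to be a suitable simplex gives the main lower bound.

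**Theorem 1.** *Let $K\ge p+2$ and $\alpha,\zeta>0$. There is a nonempty open set of $K$-tuples of distinct unit vectors on each of which SAU-Sampling satisfies*
$$R_N\ \ge\ N^{\,1-\frac{\alpha^2}{(p+1)(p+2)}-\zeta}\qquad\text{for all large }N.$$

Both results are proved in Appendix B.

One of the settings simulated in [1] is $(K,p)=(20,5)$. By Theorem 1 and Fatou's lemma, the regret averaged over its random instances eventually exceeds $N^{41/42-\zeta}$ for every $\zeta>0$. This is compatible with good simulation results, because the regret comes from rare runs and the statement is asymptotic.

Polynomial regret is also typical when there are many arms. Suppose that the arms are unit vectors and that $\operatorname{conv}\{\theta_2,\dots,\theta_K\}$ contains the centered ball of radius $\varrho$. Then $Q_0$ lies between the balls of radii $1$ and $1/\varrho$, so $m(0)\le\varrho^{-p-2}/(p+2)$. For the random instances of [1], one can take $\varrho\to1$ as $K\to\infty$.

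### 3.3 SAU in Linear Contextual Bandits: Upper bounds

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for every instance in convex position.*

*(a) If the instance is generic, then for every $\alpha>0$ SAU-Sampling satisfies*
$$R_N=O\Big(\log N+N^{\,1-\frac{c\alpha^2}{p(p+\log K)}}\Big).$$

*(b) If $\alpha^2\ge Cp(p+\log K)$, SAU-Sampling satisfies $R_N=O(\log N)$.*

*(c) If the parameters are affinely independent, SAU-Sampling satisfies $R_N=O(\log N)$ for every $\alpha>0$.*

*(d) SAU-UCB satisfies $R_N=O(\log^2N)$ for every $\alpha>0$.*

*The constants in $O(\cdot)$ depend on the instance and on $\alpha,\lambda,\sigma$.*

The proof is in Appendix C.

Let $\gamma^*(\alpha)$ be the supremum of $\limsup_N\log R_N/\log N$ for SAU-Sampling over generic unit-norm instances. For $K\ge p+2$, Theorems 1 and 2 give
$$\Big(1-\frac{\alpha^2}{(p+1)(p+2)}\Big)_+\ \le\ \gamma^*(\alpha)\ \le\ \Big(1-\frac{c\,\alpha^2}{p(p+\log K)}\Big)_+ .$$
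So if $p+2\le K\le e^p$, the original algorithm has exponent $1-\Theta(p^{-2})$, and the critical inflation is $\Theta(p)$. Part (c) covers the other two settings simulated in [1], namely $(5,5)$ and $(5,40)$.

Inflation has a cost even on easy instances.

**Proposition 3.** *If $K=2$ and $\theta_1=-\theta_2$ is a unit vector, SAU-Sampling satisfies $R_N\ge c'\alpha^2\sigma^2\log N$ for all large $N$, where $c'>0$ is absolute.*

The proof is in Appendix C.6.

Hence any $\alpha$ that avoids the polynomial regret of Theorem 1 pays $\Omega(p^2\sigma^2\log N)$ on this instance.

### 3.4 Novelty and comparison with related approaches

The closest work studies greedy play with diverse contexts. Bastani, Bayati and Khosravi [2] prove logarithmic regret for two arms and show that greedy play can fail with more. Kannan et al. [3] obtain guarantees after a warm start, and Goldenshluger and Zeevi [4] obtain logarithmic regret through forced sampling. Theorem 2 needs neither device beyond one initial play per arm. To our knowledge, it is the first regret guarantee for SAU with contexts, and the threshold in Theorems 1 and 2 has not been identified before.

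Hamidi and Bayati [5] show that linear Thompson Sampling can need posterior inflation. Ben Yahmed et al. [6] exhibit linear regret for LinUCB with a small radius. Both algorithms use the covariance matrix, which SAU discards. Without contexts, the danger of trusting an empirical variance is known [7, 8], and Proposition 1 is an instance of it.

Our proofs use the change of measure of Lai and Robbins [9], Gaussian mixtures as in [10], and the standard square-root likelihood ratio argument (see [11]). The competition between information and $\log\det V_a$ in Appendix C goes back to Lai and Wei [12].

## 4 Conclusion and Discussion

With Gaussian contexts, a scalar perturbation can replace a covariance matrix and still give logarithmic regret on instances in convex position. Once $K\ge p+2$, guaranteeing this for Gaussian sampling requires a scale at least of order $p$ times the one proposed in [1].

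We have not determined the exact critical inflation, or whether the term $\log K$ is necessary. The upper bounds rely on Gaussian contexts and on the absence of an intercept, and they are not uniform over instances. They say nothing about neural predictors.

---

Throughout the appendices, $\mathbb P_n$ and $\mathbb E_n$ condition on the history before round $n$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Unless called absolute, constants may depend on the instance and on $\alpha,\lambda,\sigma$.

## Appendix A. Proof of Proposition 1

Let arm 1 be best. Put $q=\min_a\mu_a/4$ and $j=\lceil3\alpha\sqrt{\log(2N)}/q\rceil$. Draw each arm's rewards in advance. Let $E$ be the event that the first $j$ rewards of arm 1 are zero and that every running mean of every other arm is at least $2q$.

The second requirement has positive probability. Indeed, a random walk with positive drift has a finite infimum, and we may prefix it with a long run of ones. Hence $\mathbb P(E)\ge c(1-\mu_1)^j$.

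Condition on rewards in $E$. Once $n_1=j$, arm 1 has prediction $0$ and $\tau_1^2\le2/j$. Under SAU-UCB its score is then at most $\alpha\sqrt{2\log N}/j<q$ up to round $N$, so it is not played again.

Under SAU-Sampling its score exceeds $q$ with probability at most $e^{-q^2j^2/(4\alpha^2)}\le1/(2N)$ per round. After $k$ further rounds without arm 1, some other arm has count $i\ge i_k:=\max(1,k/K)$. That arm's score has mean at least $2q$ and variance at most $2\alpha^2/i$. So arm 1 is not played again with probability at least
$$\tfrac12\prod_{k\ge0}\Phi\Big(\frac q\alpha\sqrt{i_k/2}\Big)>0.$$
In both cases $R_N\ge c'(N-j)(1-\mu_1)^j$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Proposition 2

Fix a small $\delta>0$. We construct an alternative instance in which arm 1 is never optimal, and bound the information that the algorithm collects there.

**Step 1: trapping the estimates.** Let $A$ be the event that, for all large $n$,
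$$\|\hat\theta_1-u\|\le\delta\quad\text{and}\quad\|\hat\theta_b-\theta_b\|\le\delta\ \text{ for all }b\ge2.\tag{1}$$
We claim that $\mathbb P'(A)>0$, where $\mathbb P'$ is the law obtained by replacing $\theta_1$ with some $u'$ satisfying $\|u'-u\|\le\delta$.

To find $u'$, draw the first parameter from $\mathcal N(0,\sigma^2I/\lambda)$. Its posterior is then always $\mathcal N(\hat\theta_1,\sigma^2V_1^{-1})$.

Let $\Lambda$ be large and $n_0=Kp$. Consider histories of length $n_0$ in which the arms are played cyclically, each arm sees contexts close to $\sqrt\Lambda$ times the $p$ coordinate vectors, and the rewards are close to their means under $(u,\theta_2,\dots,\theta_K)$. Gaussian laws have full support, so these histories have positive probability. For a small enough tolerance they give
$$V_a\succeq\tfrac\Lambda2I,\qquad\|\hat\theta_1-u\|\le\delta/2,\qquad\|\hat\theta_b-\theta_b\|_{V_b}\le1\quad(b\ge2).$$
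Condition on such a history, and let $V_a^0$ be its design matrices. Each of the following three events has probability at least $0.9$.

1. The first parameter and all future values of $\hat\theta_1$ lie within $\delta/2$ of the present $\hat\theta_1$. For large $\Lambda$ this follows from Doob's inequality for the posterior mean, since the posterior covariance has trace at most $2p\sigma^2/\Lambda$.

2. For all $b\ge2$ and at all later times,
$$\|\hat\theta_b-\theta_b\|_{V_b}\le1+\sigma\sqrt{\log(\det V_b/\det V_b^0)+2\log(10K)}.$$
Indeed, by [10, Theorem 1], the last term bounds $\|\sum_{n>n_0,\,a_n=b}x_n\epsilon_n\|_{V_b^{-1}}$ at all times with probability at least $1-1/(10K)$.

3. For $b\ge2$, fix a ball $U_b$ on which $\theta_b$ beats $u$ and all other $\theta_c$, $c\ge2$, by a positive margin. Let $B_{n,b}$ be the event that $x_n\in U_b$, $Z_{n,b}>0$ and $Z_{n,c}<0$ for $c\ne b$. The third event is that, for all $k\ge1$ and $b\ge2$,
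$$\sum_{n_0<n\le n_0+k}x_nx_n^\top1_{B_{n,b}}\succeq(ck-C)I,\qquad\sum_{n_0<n\le n_0+k}\|x_n\|^2\le Ck.$$
The strong law supplies suitable $c,C$ that do not depend on $\Lambda$.

While (1) holds with $\delta$ small, $B_{n,b}$ implies $a_n=b$. So on the three events, if (1) has held for $k$ rounds, then
$$\|\hat\theta_b-\theta_b\|^2\le\frac{C'(1+\log(1+k))}{\Lambda/2+ck-C}\le\delta^2\qquad(b\ge2),$$
provided $\Lambda$ is large. By induction (1) holds forever. Fubini's theorem now gives $u'$.

**Step 2: counts.** In Steps 2 and 3, all statements hold $\mathbb P'$-almost surely on $A$. We may assume that arm 1 is played infinitely often, since otherwise (2) and (4) below are immediate. The events $B_{n,b}$ give $n_b\ge cn$ eventually for $b\ge2$.

The set of $(x_n,Z_n)$ on which a given arm wins is a convex cone. Thus $\|(x_n,Z_n)\|^2$ remains $\chi^2_{p+K}$ when we condition on the winner. Under (1), the squared residual at a play therefore has conditional mean in $[\sigma^2,\sigma^2+4\delta^2(p+K)]$ and bounded conditional variance. By the martingale strong law, every limit point of every $\tau_a^2$ lies in that interval.

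Since $u$ is an interior point, (1) implies $\max_bx^\top(\hat\theta_b-\hat\theta_1)\ge c\|x\|$. Arm 1 can therefore win only if $\|x_n\|\le C\|Z_n\|\max_as_a$. Hence $\mathbb P_n'(a_n=1)\le Cn_1^{-p/2}$ eventually.

For each $\zeta>0$, the nonnegative series $\sum_nn^{-1-\zeta}n_1^{p/2}1\{a_n=1\}$ then has a finite compensator, and so it converges. This gives $n_1^{1+p/2}=O(n^{1+\zeta})$. Consequently
$$n_1\le n^{2/(p+2)+o(1)},\tag{2}$$
and $s_b/s_1\to0$ for $b\ge2$.

**Step 3: information.** Write $x_n=s_1y$. Given the past and $a_n=1$, the density of $(y,Z)$ is proportional to
$$e^{-s_1^2\|y\|^2/2-\|Z\|^2/2}\ 1\big\{y^\top(\hat\theta_b-\hat\theta_1)\le Z_1-(s_b/s_1)Z_b\ \text{ for all }b\ge2\big\}.$$
Its support lies in $\{\|y\|\le C\|Z\|\}$, so dominated convergence applies to all moments. Let $s_1$, $s_b/s_1$ and $\delta$ tend to zero. In the limit, $y$ is uniform on $Z_1Q_u$, and $Z_1$ has density proportional to $z^pe^{-z^2/2}$ on $z>0$. This density has second moment $p+1$.

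Put $v=\theta_1-u'$. It follows that, eventually,
$$\mathbb E'_n\big[(x_n^\top v)^2\mid a_n=1\big]\le\frac{\alpha^2\sigma^2(p+1)m(u)+o_\delta(1)}{n_1},\tag{3}$$
where $o_\delta(1)$ is deterministic and vanishes as $\delta\to0$. The corresponding fourth moment is $O(n_1^{-2})$. So, along the plays of arm 1, the centered terms $(x_n^\top v)^2$ form a convergent martingale series.

The log-likelihood ratio of $\mathbb P'$ to the true law $\mathbb P$ is
$$L_N=\frac1{2\sigma^2}\sum_{n\le N,\ a_n=1}\big((x_n^\top v)^2-2\epsilon_nx_n^\top v\big).$$
By the martingale strong law, the linear part is $o(\sum(x_n^\top v)^2)+O(1)$. Summing (3) and using (2) gives
$$\limsup_N\frac{L_N}{\log N}\le\gamma+o_\delta(1),\qquad\gamma:=\alpha^2\frac{p+1}{p+2}m(u).\tag{4}$$

**Step 4: change of measure.** Given $\zeta>0$, take $\delta$ small. Let $E_N$ be the event that $n_1\le N^{3/4}$ after round $N$ and $L_N\le(\gamma+\zeta)\log N$. By (2) and (4), $\liminf\mathbb P'(E_N)>0$. Hence $\mathbb P(E_N)\ge cN^{-\gamma-\zeta}$ for large $N$.

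Under $\mathbb P$, arm 1 is best by a fixed margin in a fixed fraction of the rounds, except with probability $e^{-cN}$. Therefore $R_N\ge cN(\mathbb P(E_N)-e^{-cN})$, which proves the claim. ∎

### B.2 Proof of Theorem 1

Let $\theta_1$ be a unit vector and $\theta_2=-\theta_1$. Let $\theta_3,\dots,\theta_{p+2}$ be unit vectors that form a regular simplex centered at $(1-\eta)\theta_1$ in the hyperplane orthogonal to $\theta_1$ through that point. For small $\eta$, the point $u=\frac p{p+2}\theta_1$ is interior to the hull of $\theta_2,\dots,\theta_{p+2}$.

The polytope $Q_u$ is a simplex. The functional $y^\top(\theta_1-u)$ equals $-1/(p+1)$ on the facet defined by $\theta_2$. At the opposite vertex, $\theta_1/(\frac2{p+2}-\eta)$, it tends to $1$ as $\eta\to0$.

For a uniform point of a simplex, the relative depth $B$ from a vertex toward the opposite facet has density $pb^{p-1}$ on $[0,1]$. Thus
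$$m(u)\to\mathbb E\Big(1-\frac{p+2}{p+1}B\Big)^2=1-\frac{p(p+2)}{(p+1)^2}=\frac1{(p+1)^2}.$$
Place any remaining arms at distinct unit vectors close to $\theta_2$. The quantity $m(u)$ is continuous in the parameters as long as $u$ is interior. So Proposition 2 gives the stated bound throughout a neighborhood. ∎

## Appendix C. Proofs of the upper bounds

Write $d_a=\theta_a-\hat\theta_a$, $\xi_n=x_n^\top d_{a_n}$ and $h_n=x_n^\top V_{a_n}^{-1}x_n$. The plan is to show that a neglected arm accumulates large errors $\xi_n^2$, which ridge regression does only with small probability.

### C.1 Two lemmas

**Lemma 1.** *For each arm $a$, with the sum taken over its plays so far,*
$$\mathcal M_a=\det(V_a/\lambda)^{-1/4}\exp\Big\{\frac1{4\sigma^2}\Big(\sum\frac{\xi_n^2}{2+h_n}+\|d_a\|_{V_a}^2-\lambda\|\theta_a\|^2\Big)\Big\}$$
*is a supermartingale with initial value $1$.*

*Proof.* Let $f_n$ be the true reward density. Let $g_n$ be the density of $\mathcal N(x_n^\top\hat\theta_a,\sigma^2(1+h_n))$, which is the predictive law under the prior $\mathcal N(0,\sigma^2I/\lambda)$. Integrating over this prior gives
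$$\prod\frac{g_n(r_n)}{f_n(r_n)}=\det(V_a/\lambda)^{-1/2}\exp\Big\{\frac{\|d_a\|_{V_a}^2-\lambda\|\theta_a\|^2}{2\sigma^2}\Big\}.$$
Take square roots, and use $\int\sqrt{f_ng_n}\le\exp\{-\xi_n^2/(4\sigma^2(2+h_n))\}$. ∎

**Lemma 2.** *Let $G$ be a standard Gaussian vector, $\ell$ a linear functional, $\|v\|\le1$ and $L\ge0$. Let $A,A'$ be Borel sets such that $g^\top v\le L$ on $A$ and $A+yv\subseteq A'$ for all $y\in[0,1]$. Then, for $0<\kappa\le1$,*
$$\mathbb P\big(G\in A,\ |\ell(G)|<\kappa|\ell(v)|/2\big)\le\kappa e^{L+1}\,\mathbb P(G\in A').$$

*Proof.* Translate the set on the left by $i\kappa v$ for $0\le i\le\lfloor1/\kappa\rfloor$. The translates are disjoint subsets of $A'$. Each translation multiplies the density by at least $e^{-L-1/2}$. ∎

### C.2 Rounds with small prediction error

For $n>K$, define
$$D_n=\mathbb E_n\big[\min(\xi_n^2,1)+\min(s_{a_n}^2,1)\big],\qquad F=\{b:\mathbb P_n(a_n=b)\ge\pi_0\}.$$
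We call the arms in $F$ *frequent*, and we call the round *calm* if $D_n\le\delta$.

**Lemma 3.** *For every $\eta\in(0,1)$ one can choose $\pi_0\in(0,1/K]$ and $\delta>0$ such that, in every calm round:*

1. *$\|d_b\|\le\eta/4$ and $s_b\le\eta/4$ for all $b\in F$;*
2. *every $\hat\theta_a$ lies within distance $\eta$ of $\operatorname{conv}\{\theta_b:b\in F\}$.*

*Proof.* A frequent arm $b$ is played with $|x_n^\top d_b|\ge\pi_0\|d_b\|/2$ with probability at least $\pi_0/2$. So the first claim holds once $\delta$ is small in terms of $\pi_0$ and $\eta$.

Suppose that $\hat\theta_a$ is at distance $r>\eta$ from the hull. Some unit vector $\omega$ then satisfies $\omega^\top(\hat\theta_a-\theta_b)\ge r$ for all $b\in F$. Moreover $\|\hat\theta_a-\theta_b\|\le r+B$, where $B$ is the diameter of the instance.

If $\|x-\omega\|\le\eta/(4\eta+4B)$, it follows that $x^\top(\hat\theta_a-\hat\theta_b)\ge3\eta/4-5\eta/16>s_b$ for all $b\in F$. If also $Z_a\ge0$ and $Z_b\le1$ for $b\in F$, then no frequent arm wins. This has probability at least some $c(\eta)>0$ that does not depend on $\pi_0$. Choosing $\pi_0<c(\eta)/K$ gives a contradiction. ∎

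### C.3 Plays of an infrequent arm are informative

By convex position, there are $\Delta>0$ and unit vectors $\omega_a$ with $\omega_a^\top(\theta_a-\theta_b)\ge\Delta$ for all $b\ne a$. Take $\eta\le\Delta/2$ and set $M=1$. For part (c) of Theorem 2, choose $\omega_a$ so that $\omega_a^\top\theta_b$ is constant over $b\ne a$, and set $M=\Delta/(4\eta)$ instead.

Fix an arm $a$, and put
$$\psi(x)=\max_bx^\top(\hat\theta_b-\hat\theta_a)\ge0,\qquad H_n=\{s_{a_n}\ge s_a/2\}.$$
Under SAU-UCB, $\psi(x_n)\le s_a/2$ implies $H_n$. Under SAU-Sampling, it implies $a_n=a$ if in addition $Z_a\ge1$ and all other $Z_b\le0$. So if all estimates have norm at most $B$,
$$\mathbb P_n(H_n)\ge c\min(1,s_a/B)^p.\tag{5}$$
For SAU-Sampling the same bound holds for $\mathbb P_n(a_n=a)$.

**Lemma 4.** *Let $\rho=1/(320K)$. There is $s_0>0$ such that, in a calm round with $a\notin F$ and $s_a\le s_0$,*
$$\mathbb P_n(a_n=a,\ |\xi_n|<\beta s_a)\le\tfrac14\mathbb P_n(a_n=a)+\rho\,\mathbb P_n(H_n).$$
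*For SAU-Sampling, $\beta=c_0M/\sqrt{p+\log K}$ with $c_0>0$ absolute. For SAU-UCB, $\beta>0$ depends only on $p$ and $K$.*

*Proof.* Write $s=s_a$. We first find a vector $w$ with
$$\psi(w)\le1,\qquad w^\top d_a\ge M,\qquad\|w\|\le C.\tag{6}$$
Lemma 3 gives $0\le\psi(\omega_a)\le\omega_a^\top d_a-\Delta/2$, so $w=\omega_a/(\omega_a^\top d_a)$ works with $M=1$. In part (c) it gives $\psi(\omega_a)\le2\eta$ and $\omega_a^\top d_a\ge\Delta/2$, so $w=\omega_a/(2\eta)$ works.

The estimates are bounded in a calm round, and $\mathbb P(s\,w^\top x>1)\le e^{-c/s^2}$. By (5), this probability is an arbitrarily small fraction of $\mathbb P_n(H_n)$ when $s_0$ is small. For SAU-Sampling it is also an arbitrarily small fraction of $\mathbb P_n(a_n=a)$.

We will also use that dilating a subset of $\mathbb R^p$ by $y\ge1$ multiplies its Gaussian measure by at most $y^p$.

*SAU-UCB.* Arm $a$ wins only if $\psi(x)\le s$. Apply Lemma 2 with $v=sw$, $A=\{\psi\le s,\ s\,w^\top x\le1\}$ and $A'=\{\psi\le2s\}$. By dilation, $\mathbb P(A')\le4^p\mathbb P_n(H_n)$. Taking $\kappa=\rho/(2e^24^p)$ and $\beta=\kappa/2$ proves the claim.

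*SAU-Sampling.* We first show that arm $a$ seldom wins through a very large $Z_a$. Define $\psi_0$ like $\psi$, but with the maximum restricted to arms with $s_b\le s$. Put $\Gamma(y)=\mathbb P(\psi_0(x)\le sy)$ and $k=\sqrt{2\log(2K)}$.

If $a$ beats all of these arms, then $H_n$ holds. Since $\max_{b\ne a}Z_b\le k$ with probability at least $1/2$,
$$\mathbb P_n(H_n)\ge\tfrac12\Gamma(\sqrt p)\,\bar\Phi(\sqrt p+k).$$
On the other hand, to win, $a$ must beat the arm that attains $\psi_0(x)$. Dilation gives $\Gamma(y)\le\Gamma(\sqrt p)e^{\sqrt p\,y}$ for $y\ge\sqrt p$. So for $z\ge\sqrt p$ and independent standard normals $Z,Z'$,
$$\mathbb P_n(a_n=a,\ Z_a>z)\le\mathbb E[\Gamma(Z+|Z'|);Z>z]\le2e^p\,\Gamma(\sqrt p)\,\bar\Phi(z-\sqrt p).$$
This is at most $\rho\,\mathbb P_n(H_n)$ for $z=C_0\sqrt{p+\log K}$, with $C_0\ge2$ a large absolute constant.

Now let $v\in\mathbb R^{p+K}$ have context component $sw/z$, component $1/z$ in the coordinate $Z_a$, and zeros elsewhere. By (6), adding a positive multiple of $v$ preserves the winning region $A'$ of arm $a$. Apply Lemma 2 with
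$$A=A'\cap\{Z_a\le z,\ s\,w^\top x\le1\},\qquad \ell=x^\top d_a,\qquad L=2,\qquad\kappa=1/(8e^3).$$
The part of $A$ where $|\xi_n|<\kappa Ms/(2z)$ has probability at most $\mathbb P_n(a_n=a)/8$. Adding the two excluded events completes the proof. ∎

### C.4 Generic instances

The next lemma is needed only for part (a). It will show that $V_a$ stays small while arm $a$ is neglected.

**Lemma 5.** *For SAU-Sampling on a generic instance, with $\eta$ small enough, every calm round with $a\notin F$ satisfies $\mathbb E_n[\|x_n\|^2;a_n=a]\le CD_n$.*

*Proof.* Let $\mathcal C$ be the cone of vectors $G=(x,Z)$ on which $a$ beats all frequent arms. Put
$$Q=\{x:x^\top(\hat\theta_i-\hat\theta_a)\le s_a+s_i\ \text{ for all }i\in F\},\qquad r=\min\Big(1,\sup_Q\|x\|\Big),\qquad s_F=\max_{i\in F}s_i.$$
On $\mathcal C$ we have $x\in\|Z\|_\infty Q$, and hence $\|x\|\le r\|G\|$. Therefore
$$\mathbb E_n[\|x_n\|^2;a_n=a]\le(p+K)\,r^2\,\mathbb P(\mathcal C).$$
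Since $\pi_0s_F^2\le D_n$, we are done if $r\le s_F/\eta$. Assume from now on that $s_F<\eta r$.

We claim that for each $b\notin F$ and $c\in F$ there is a unit vector $\nu$ with $r\nu\in Q$ and $|\nu^\top(\theta_b-\theta_c)|\ge c_1$. Here $c_1>0$ does not depend on $\eta$. Genericity makes any $p+1$ or fewer parameters affinely independent, and for small $\eta$ the frequent estimates inherit this property. There are three cases.

- *$|F|\le p$.* By genericity and continuity, some $\nu$ orthogonal to all differences of frequent estimates has the required inner product. One of $\pm r\nu$ lies in $Q$.
- *$|F|>p$, and $\hat\theta_a$ is not interior to the hull of the frequent estimates.* Take the outer normal $\nu$ of a facet whose hyperplane weakly separates $\hat\theta_a$ from that hull.
- *$\hat\theta_a$ is interior to that hull.* Then $Q$ is a polytope. Let $\nu$ be the direction of a vertex of maximal norm. This norm is at least $r$, and $p$ constraints are tight at the vertex.

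In the last two cases $r\nu\in Q$, and $|\nu^\top(\hat\theta_i-\hat\theta_j)|\le\eta$ for all $i,j$ in some set of $p$ frequent arms. So $\nu$ is within $O(\eta)$ of a normal to the hyperplane through their true parameters. Genericity proves the claim.

The vector with $x=r\nu$, $Z_a=1$, $Z_i=-1$ for $i\in F$, and zeros elsewhere lies in $\mathcal C$. Divide it by $\sqrt{K+1}$ and apply Lemma 2 with $A'=\mathcal C$, $A=\mathcal C\cap\{\|G\|\le L\}$ and $L=2\sqrt{p+K}$. A union bound over $b$ and $c$ shows that, with probability at least $1/2$ given $\mathcal C$,
$$\|G\|\le L\quad\text{and}\quad|x^\top(\theta_b-\theta_c)|\ge c_2r\ \text{ for all }b\notin F,\ c\in F.$$
The constant $c_2>0$ does not depend on $\eta$.

On this event the winner $b$ is infrequent. Let $c\in F$ maximize $x^\top\theta_c$. Lemma 3 bounds $x^\top\hat\theta_b$ from above, and the fact that $b$ beats $c$ bounds it from below. Together they give
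$$|x^\top\hat\theta_b-x^\top\theta_c|\le\eta\|x\|+(s_b+s_F)L\le2\eta Lr+Ls_b.$$
For $\eta\le c_2/(4L)$ we obtain $|\xi_n|+Ls_{a_n}\ge c_2r/2$. Hence $D_n\ge c\,r^2\,\mathbb P(\mathcal C)$. ∎

### C.5 Proof of Theorem 2

Fix $\delta_0>0$, an arm $a$ and a large round $t$. We bound the probability that $\|d_a\|>\delta_0$ in round $t$. Put $j=\lfloor t^{1/(p+2)}\rfloor$, and write $\tilde O(1)$ for a deterministic bound of the form $C(\log t)^C$.

**Step 1: a typical event.** With probability $1-O(t^{-2})$, all of the following hold up to round $t$.

(i) $\|x_n\|\le\log t$ for all $n$.

(ii) All the supermartingales of Lemma 1 stay below $t^2$, by Ville's inequality.

(iii) For each arm and each $i$, the squared noises in its first $i$ plays sum to within $i\sigma^2/10+C\log t$ of $i\sigma^2$.

(iv) For each sum of adapted $[0,1]$-valued variables used below, the sum and its compensator are each at most $1.1$ times the other plus $C\log t$. This follows from Freedman's inequality [13], as only polynomially many sums occur.

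We work on this event in Steps 2–4. By (i) and (ii), the quantities $\sum\xi_n^2$, $\|d_b\|_{V_b}$ and $\|\hat\theta_b\|$ are $\tilde O(1)$. So is the number of rounds with $h_n>1$, because $\det(V_b/\lambda)=\prod(1+h_n)$ over the plays of $b$.

Since $e_n=\xi_n+\epsilon_n$, (iii) shows that $\tau_b^2=\tilde O(1)$ always, and that
$$\sigma^2/2\le\tau_b^2\le2\sigma^2\quad\text{once }n_b\text{ exceeds some }\tilde O(1).\tag{7}$$
Hence $\sum s_{a_n}^2=\tilde O(1)$. By (iv), $\sum D_n=\tilde O(1)$, so only $\tilde O(1)$ rounds are not calm.

**Step 2: arm $a$ is played at least $j$ times.** While $n_a<j$, we have $\tau_a^2/n_a\ge\sigma^2/(2j)$. This follows from (7), or from $\tau_a^2\ge1/n_a$ when $n_a=\tilde O(1)$. During this period $H_n$ forces $n_{a_n}\le16j$, so it occurs at most $16Kj$ times. By (5) and (iv), the period lasts at most $\tilde O(1)j^{1+p/2}=o(t)$ rounds.

For Steps 3 and 4, assume that $\|d_a\|>\delta_0$ in round $t$.

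**Step 3: arm $a$ was seldom frequent.** Suppose that $a$ was frequent in $f$ earlier rounds. For a fixed unit vector $\omega$, each such round has $a_n=a$ and $|x_n^\top\omega|\ge\pi_0/2$ with probability at least $\pi_0/2$. Apply (iv) over a $t^{-1}$-net of the sphere, and use (i). This gives $V_a\succeq(cf-\tilde O(1))I$. Since $\|d_a\|_{V_a}=\tilde O(1)$, it follows that $f=\tilde O(1)$.

**Step 4: errors accumulate.** Let $i$ be a power of two with $\sqrt j\le i\le j/2$. Consider the rounds in which $i\le n_a<2i$. They contain exactly $i$ plays of $a$, and in them $s_a\le s_0$ for large $t$. By (7), $H_n$ forces $n_{a_n}\le32i$, so it occurs at most $32Ki$ times.

Lemma 4 and (iv) bound the number of these plays that are calm, infrequent and have $|\xi_n|<\beta s_a$ by
$$1.1^2\,(i/4+32K\rho\,i)+\tilde O(1)\le0.43\,i+\tilde O(1).$$
Discard also the $\tilde O(1)$ plays that are frequent, are not calm, or have $h_n>1$. At least $i/2$ plays remain, and each has $\xi_n^2\ge\beta^2\alpha^2\sigma^2/(4i)$. There are at least $\frac12\log j$ values of $i$. So, over the first $j$ plays of $a$,
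$$\frac1{4\sigma^2}\sum\frac{\xi_n^2}{2+h_n}\ \ge\ \frac{\beta^2\alpha^2}{192}\log j.\tag{8}$$
For SAU-UCB, the right side gains a further factor $\frac12\log j$.

After those $j$ plays, (i) gives $\det(V_a/\lambda)\le j^p\,\tilde O(1)$. In part (a) we can do better. Lemma 5, (i), (iv) and Step 3 give $\operatorname{tr}V_a=\tilde O(1)$, and hence $\det(V_a/\lambda)=\tilde O(1)$.

**Step 5: probability of a large error.** Insert (8) and the determinant bounds into $\mathcal M_a$, and apply Ville's inequality. This yields
$$\mathbb P(\|d_a\|>\delta_0\text{ in round }t)\le O(t^{-2})+\tilde O(1)\,j^{\,p/4-\beta^2\alpha^2/192}.\tag{9}$$

In part (a) the term $p/4$ is absent. After reducing the absolute constant $c$ to absorb logarithms, the sum of (9) over $t\le N$ is $O(\log N+N^{1-c\alpha^2/(p(p+\log K))})$.

In the other parts, (9) is $O(t^{-2})$ as soon as $\beta^2\alpha^2/192\ge p/4+3(p+2)$.

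- In (b) this holds by the assumption on $\alpha$.
- In (c) it holds once $\eta$ is small, since $\beta$ is proportional to $1/\eta$.
- In (d) the extra factor $\frac12\log j$ gives it for large $t$.

**Step 6: regret.** Call a round *good* if every arm has $\|d_b\|\le\delta_0$, $s_b\le\delta_0$ and $\tau_b^2\le2\sigma^2$. This property is determined by the past, so any other round costs at most a constant in expectation. By Steps 1 and 2, the last two conditions fail in round $t$ with probability $O(t^{-2})$. So Step 5 bounds the total cost of the rounds that are not good.

Consider a good round, with $\delta_0$ small. If $b$ is played and $c\ne b$ is optimal, the gap $g=x^\top(\theta_c-\theta_b)$ satisfies
$$0\le g\le x^\top(d_c-d_b)+s_bZ_b-s_cZ_c.$$
Decompose $x$ along $\theta_c-\theta_b$. The right side becomes $\kappa g+W$, where $|\kappa|\le1/2$ and $W$ is independent of $g$. As $g$ has a bounded density, $\mathbb E_n[g;0\le g\le2W]\le C\,\mathbb E_nW^2$. The round therefore costs at most $C\sum_b(\|d_b\|^2+s_b^2)$.

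By convex position, every arm is played in a good round with probability at least a constant. Remove events of small probability on which $\|x\|$ is large or $|x^\top d_b|$ is a small fraction of $\|d_b\|$. This shows that
$$\sum_b(\|d_b\|^2+s_b^2)\le C\,\mathbb E_n\Big[\frac{\xi_n^2}{2+h_n}+s_{a_n}^2\Big].$$
By Lemma 1 and Jensen's inequality, $\mathbb E\sum_{n\le N}\xi_n^2/(2+h_n)=O(\log N)$. The sum of $s_{a_n}^2$ over good rounds is at most $2K\alpha^2\sigma^2(1+\log N)$ for SAU-Sampling, and at most $\log N$ times this for SAU-UCB. All four parts follow. ∎

### C.6 Proof of Proposition 3

Given the past, let $\chi$ be the correlation between $x_n^\top\theta_1$ and the difference of the two scores. The expected regret of round $n$ is $\sqrt{2/\pi}\,(1-\chi)$, and
$$\chi\le\frac{\|\hat\theta_1-\hat\theta_2\|}{\sqrt{\|\hat\theta_1-\hat\theta_2\|^2+s_1^2}}.$$
By the proof of Theorem 2(c), with probability tending to one we have $\|\hat\theta_1-\hat\theta_2\|\le3$ and $s_1^2\ge\alpha^2\sigma^2/(2n)$. So for large $n$, round $n$ costs at least an absolute constant times $\alpha^2\sigma^2/n$. Summing over $n$ proves the claim. ∎
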